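\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\hC}{\widehat C}
\newcommand{\hK}{\widehat K}
\newcommand{\hs}{\widehat\sigma}
\newcommand{\cK}{\mathcal K}
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}

\begin{document}
\title{\bf A Uniform Berry--Esseen Bound and the Exact Range of Normality for the Revised BDS Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.} The central limit theorems for the BDS and revised BDS (RBDS) tests keep the marginal law $F$, the distance $\epsilon$ and the embedding dimension $m$ fixed as the length $T$ grows. We give a closed-form variance for the numerators of both tests and prove a Berry--Esseen bound for the studentized statistics that is uniform in $F$, $\epsilon$ and $m$. The only assumption is that no interval of length $\epsilon$ carries almost all the close pairs. Let $C$ be the probability that two observations are close, and $K$ the probability that two are both close to a third. When all parameters vary with $T$, the statistics are asymptotically standard normal if and only if $T^2C^m\to\infty$ and $C^{-m}+T(K-C^2)^2\to\infty$. Throughout this range we obtain the asymptotic size of the classical BDS test, which can tend to one. We also identify the fixed laws for which the RBDS limit theorem fails, and find the limit for them.

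\medskip\noindent{\bf MR Subject Classification:} 62G10, 62E20.\\
{\bf Keywords:} BDS test, correlation integral, over-rejection, Berry--Esseen bound.

\section{Introduction}

Many diagnostic questions in time series analysis come down to whether a sequence is i.i.d. The BDS test of Brock et al.\ (1996) answers this by counting the pairs of $m$-histories that lie within distance $\epsilon$. It needs no moments and is easy to compute. However, its null distribution is sensitive to $m$ and $\epsilon$ (Kanzler (1999)), and it rejects too often at ordinary sample sizes. Genest et al.\ (2007) proposed rank-based versions.

That the variance of a correlation integral has terms of orders $T^{-1}$ and $T^{-2}$ goes back at least to Theiler (1990). Continuing the work of Luo et al.\ (2020), Luo, Bai, Hu and Wang (2024) retained both orders, corrected the centering for overlapping histories, and obtained the RBDS test. Their main result, Theorem 4.1, asserts its asymptotic normality for fixed $F$, $\epsilon$ and $m$. In that setting, with a non-degenerate law, BDS and RBDS are asymptotically equivalent. So the theorem cannot tell when the correction is needed or when it is enough.

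General results do not settle these questions either. Janson (2023, Theorem 3.14) gives the rate $T^{-1/2}$ for a fixed bounded non-degenerate U-statistic of finitely dependent data, and reviews earlier bounds of Malevich and Abdalimov, which allow the dependence range to grow under suitable conditions. Jirak and Wu (2026) treat studentized non-degenerate U-statistics with Lipschitz kernels under weak dependence. Jammalamadaka and Janson (1986) and D\"obler and Peccati (2019) cover the passage from the linear to the quadratic regime for independent points. Wolff (1994) studied Poisson approximation for the BDS test. For the related count of word matches between two sequences, Lippert et al.\ (2002) and Burden et al.\ (2008) give sufficient conditions for normality.

In this paper, $F$, $\epsilon$ and $m$ may all depend on $T$, within a class that contains every fixed non-trivial pair $(F,\epsilon)$. We prove a Berry--Esseen bound for the studentized statistic, with no assumption of non-degeneracy. The bound tends to zero exactly when the central limit theorem holds, and this happens under two explicit conditions. To our knowledge, neither a uniform bound nor such a criterion was known. The criterion separates the two tests. For example, with a bounded non-uniform density and $\epsilon\to0$, the classical test needs $T\epsilon^m\to\infty$, while the corrected test needs only $T^2\epsilon^m\to\infty$. The step that lets $m$ reach its exact threshold is an inequality for close pairs on the real line (Lemma \ref{geo}).

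Section 2 fixes the notation and defines the statistics. Section 3 states the Berry--Esseen bound. Section 4 gives the criterion and its consequences. Section 5 compares the size formula with published simulations, and Section 6 concludes. The proofs are in the appendixes.

\section{The BDS Test}
\subsection{Notation}

Throughout, $\{u_t\}$ is i.i.d.\ with law $F$ on $\mathbb R$, $u_1,\dots,u_T$ are observed, and $2\le m\le T/2$. Put $Y_t=(u_t,\dots,u_{t+m-1})$, $n=T-m+1$ and $N=\binom n2$. Let
\begin{gather*}
h(x,y)=1\{|x-y|<\epsilon\},\qquad p(x)=\E h(x,u_1),\qquad Q=\sup_xP(x\le u_1<x+\epsilon),\\
C=\E p(u_1),\qquad K=\E p(u_1)^2,\qquad K_4=\E p(u_1)^4 .
\end{gather*}
Let $\lambda$ be the norm of the operator $H$ on $L^2(F)$ with kernel $h$, and put
\[
\Lambda=\max\{\lambda,(K_4/K)^{1/2}\}.
\]
We always have $Q^2\le C$. For $0<\delta<1$ define
\[
\mathcal P_\delta=\{(F,\epsilon):Q^2\le(1-\delta)C\}.
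\]
Every fixed pair with $C<1$ lies in some $\mathcal P_\delta$ (Appendix A). If $C=1$, all observations are close and the test is vacuous. Finally, $d_K(X)=\sup_z|P(X\le z)-\Phi(z)|$, where $\Phi$ is the standard normal distribution function.

\subsection{The statistics}

The correlation integral is $C_{m,T}=N^{-1}\sum_{1\le s<t\le n}\prod_{j=0}^{m-1}h(u_{s+j},u_{t+j})$. Let $\widehat\omega_l$ be the average of $\prod_{j=1}^lh(u_{t_{j-1}},u_{t_j})$ over distinct $t_0,\dots,t_l\le T$. Write $\hC=\widehat\omega_1$ and $\hK=\widehat\omega_2$. For $1\le d<m$, put $\widehat W_d=\widehat\omega_l^{\,d-i}\widehat\omega_{l+1}^{\,i}$, where $m=ld+i$ and $0\le i<d$. The numerators of the BDS and RBDS statistics are, respectively,
\[
\cK^0=C_{m,T}-\hC^m,\qquad \cK^1=\cK^0-\widehat b,\qquad\text{where }\ \widehat b=\frac1N\sum_{d=1}^{m-1}(n-d)(\widehat W_d-\hC^m).
\]
Thus $\cK^1$ is the quantity $C_{m,T}-\mu_{m,T}$ of Luo et al.\ (2024). Below, $\cK$ stands for either numerator. Define
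\begin{equation}\label{var}
v(c,x)=(x-c^2)^2\sum_{j=1}^{m-1}j^2c^{2j-2}x^{m-1-j},\qquad
\sigma^2=\frac{4v(C,K)}n+\frac{v(C,C)}N .
\end{equation}
Here $4v(C,K)$ is the asymptotic variance of Brock et al.\ (1996) in factored form. The correction is the same polynomial at a second point. Let $\hs^2\ge0$ be $\sigma^2$ with $(\hC,\hK)$ in place of $(C,K)$, and set
\[
S_{m,T}=\cK/\hs\qquad(S_{m,T}=0\text{ if }\hs=0).
\]
This denominator is simpler than that of Luo et al.\ (2024). It uses only the two estimates that the classical test already computes.

\section{The Asymptotic Theory of the Revised Statistic}

The first result compares $\Lambda$ with $\sqrt C$. The constant has to be less than one, because it will be raised to the power $m$.

\begin{lemma}\label{geo}
For every $F$ and $\epsilon$,
\begin{equation}\label{basic}
Q\le\Lambda\le2Q,\qquad p\le2\Lambda,\qquad \max(C^2,Q^3)\le K\le\min(\Lambda^2,\Lambda C),
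\end{equation}
and $K_4\le KC$. On $\mathcal P_\delta$ we have $\Lambda^2\le\theta C$, where $\theta=1-\frac12(\delta/12)^5$. In particular, $C\le\Lambda\le\theta$.
\end{lemma}
\begin{proof}See Appendix A.\end{proof}

We can now state the main result.

\begin{theorem}\label{BE}
There is a constant $A_\delta$, depending only on $\delta$, such that for all $(F,\epsilon)\in\mathcal P_\delta$ and $2\le m\le T/2$,
\[
d_K(\cK/\sigma)+d_K(S_{m,T})\le A_\delta\Delta,\qquad
\Delta=\frac{T^{-1}+m^5\Lambda^m}{\{C^m+Tv(C,K)\}^{1/2}} .
\]
\end{theorem}
\begin{proof}See Appendixes B and C.\end{proof}

\begin{remark}
For fixed $F,\epsilon,m$ with $K>C^2$, the bound is $O(T^{-1/2})$. The limit theorem then holds with any variance asymptotic to $4v(C,K)/T$, which covers the non-degenerate case of Theorem 4.1 of Luo et al.\ (2024).

This order cannot be improved for both numerators. For $m=2$ we have $\widehat b=2(\hK-\hC^2)/n$. So, for some $c>0$ and with probability $1-O(T^{-1})$, one version of $S_{m,T}$ exceeds the other by at least $cT^{-1/2}$. We do not claim that the bound is optimal in every regime.
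\end{remark}

\section{The Range of Validity of the Tests}

\begin{theorem}\label{iff}
Let $(F_T,\epsilon_T)\in\mathcal P_\delta$ and $2\le m_T\le T/2$ be arbitrary sequences. The following are equivalent:
\begin{itemize}
\item[(a)] $S_{m,T}\toD N(0,1)$;
\item[(b)] $T^2C^m\to\infty$ and $C^{-m}+T(K-C^2)^2\to\infty$;
\item[(c)] $\Delta\to0$.
\end{itemize}
\end{theorem}

The first condition in (b) asks for many close pairs of histories. The second can fail even for fixed parameters, as the next result shows.

\begin{theorem}\label{deg}
Fix $F,\epsilon,m$ with $C<1$. Then $K=C^2$ if and only if $F$ is an equal mixture of $k\ge2$ laws such that, almost surely, two independent draws are close exactly when they come from the same component. In that case
\begin{equation}\label{chi}
T\cK\toD k^{-m}\sum_{j=1}^{m-1}j\,(\chi^2_{d_j}-d_j),\qquad d_j=(k-1)^2k^{m-1-j},
\end{equation}
where the chi-square variables are independent.
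\end{theorem}

\begin{remark}
Theorem 4.1 of Luo et al.\ (2024) is stated for every i.i.d.\ sequence, but by Theorem \ref{deg} it needs the assumption $K>C^2$. If $F$ is uniform on $[0,1]\cup[3,4]$, $\epsilon=1$ and $m=2$, then $T\cK\toD(\chi_1^2-1)/4$, and no deterministic scaling gives a standard normal limit. Limits of the type \eqref{chi} are familiar from the serial test of Good (1953).
\end{remark}

The classical test rejects when $\sqrt T|\cK^0|>2z_{\alpha/2}\,v(\hC,\hK)^{1/2}$, where $\Phi(-z_{\alpha/2})=\alpha/2$. Let $\alpha_T$ be the probability of this event.

\begin{corollary}\label{size}
In the setting of Theorem \ref{iff}, suppose that (b) holds. Then
\begin{equation}\label{sizeformula}
\alpha_T=2\Phi\Big(-\frac{z_{\alpha/2}}{\sqrt{1+\kappa_T}}\Big)+o(1),\qquad
\kappa_T=\frac{v(C,C)}{2Tv(C,K)}\in(0,\infty].
\end{equation}
Hence $\alpha_T\to\alpha$ if and only if $\kappa_T\to0$, and $\alpha_T\to1$ if and only if $\kappa_T\to\infty$.
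\end{corollary}
\begin{proof}[Proofs of Theorems \ref{iff}, \ref{deg} and Corollary \ref{size}]See Appendix D.\end{proof}

\begin{remark}[Growing dimension]
Fix $F,\epsilon$ with $K>C^2$. Then $S_{m,T}\toD N(0,1)$ if and only if $T^2C^m\to\infty$. Since $v(C,K)\asymp K^m$ and $v(C,C)\asymp C^m$, the classical test has the right size within this range only when $T(K/C)^m\to\infty$. The thresholds for $m$ are $2\log T/\log(1/C)$ and $\log T/\log(C/K)$. The first is strictly larger, because $K\le\Lambda C<C^{3/2}$.
\end{remark}

\begin{remark}[Shrinking distance]
Fix $m$ and a bounded density $f$, and let $\epsilon\to0$. Then $Q=O(\epsilon)$, $C\sim2\epsilon\int f^2$ and $K\sim4\epsilon^2\int f^3$. So $S_{m,T}\toD N(0,1)$ if and only if $T^2\epsilon^m\to\infty$. If $\int f^3>(\int f^2)^2$, then $\Delta=O(T^{-1/2}+(T^2\epsilon^m)^{-1/2})$ and $\kappa_T\asymp(T\epsilon^m)^{-1}$.
\end{remark}

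\section{Finite Sample Behavior}

For $F=N(0,1)$ and $\epsilon=0.5$, we have $C\approx0.2763$ and $K-C^2\approx0.01065$. This gives $\kappa_T\approx176/T$ for $m=2$ and $\kappa_T\approx261/T$ for $m=3$. At $T=200$, the omitted variance term is therefore about as large as the retained one. The table compares the leading term of \eqref{sizeformula}, at $\alpha=0.05$, with the BDS sizes reported in Table 1 of Luo et al.\ (2024). We ran no new simulations. The formula accounts for most of the reported over-rejection.

\begin{center}
\begin{tabular}{llcccc}\toprule
&&$T=200$&$T=400$&$T=1000$&$T=3000$\\\midrule
$m=2$&formula&0.153&0.102&0.071&0.057\\
&reported&0.178&0.111&0.073&0.056\\
$m=3$&formula&0.197&0.127&0.081&0.060\\
&reported&0.223&0.140&0.084&0.058\\\bottomrule
\end{tabular}
\end{center}

\section{Conclusions}

One explicit extra term in the BDS variance gives a normal approximation with an error bound that is uniform over $\mathcal P_\delta$ and over the embedding dimension. Theorem \ref{iff} says exactly when the approximation is valid, and Corollary \ref{size} measures the cost of leaving the term out. We have not treated sequences with $Q^2/C\to1$, estimated residuals, or power.

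\appendix
\section{Appendix: Proof of Lemma \ref{geo}}

Write $u_t=F^{-1}(U_t)$ with $U_t$ uniform, and regard $h$ as a kernel on $(0,1)^2$. If $x<y$ are close, then all points of $[x,y]$ are mutually close and $y-x\le Q$. By compactness of $[0,1]$, there is an interval $I=(\alpha,\alpha+Q)$ of mutually close points. If $C<1$, then $Q<1$, and the complement of $I$ contains a set of close pairs of positive measure. Hence $Q^2<C$, as claimed in Section 2.

The interval $I$ gives $\lambda\ge Q$ and $K\ge Q^3$. Since $p\le2Q$, Schur's test gives $\lambda\le2Q$, and also $K_4\le4Q^2K$. Next, $C^2\le K=\|H1\|_2^2\le\lambda^2$. H\"older's inequality gives $K^3\le K_4C^2$, so $K\le\Lambda C$. This proves \eqref{basic}.

\emph{The inequality $K_4\le KC$.} Take five independent points and join the close pairs. Let $b$ count the vertices joined to all the others. Let $a$ count the subgraphs made of a two-edge path and a disjoint edge. The complete graph has 30 such subgraphs, so
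\begin{equation}\label{five}
30(KC-K_4)=\E(a-6b).
\end{equation}
We show that $a\ge6b$. Neighbours of a vertex that lie on the same side of it are joined to each other. This leaves the following cases with $b>0$.
\begin{itemize}
\item If $b=1$, the graph contains two triangles sharing one vertex, or a complete graph on four vertices with a pendant edge. Each of these has $a=6$.
\item If $b=2$, two of the other three vertices are joined. Taking this edge as the single edge gives 3 subgraphs. Taking an edge from one of the two dominating vertices to one of the other three gives at least $2(3+1+1)$. So $a\ge13$.
\item If $b=3$, exactly one edge is missing, and $a=21$.
\item If $b\ge4$, the graph is complete, $b=5$ and $a=30$.
\end{itemize}

\emph{The gap on $\mathcal P_\delta$.} If $Q^2\le C/8$, then $\Lambda^2\le C/2$ and we are done. Otherwise put $t=\delta\sqrt C/12\le Q$ and $J=(\alpha-t,\alpha+Q+t)$. Of the two parts of $(0,1)\setminus J$, let $E_2$ be one whose close pairs have the larger measure, and call that measure $e$.

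Consider the close pairs separated by a given endpoint of $J$. Their members on the side of $J$ lie within $Q$ of that endpoint. Their members on the other side are mutually close, so they fill a set of measure at most $\sqrt e$. Therefore
\[
C\le(Q+2t)^2+2e+4Q\sqrt e\le(1-\delta/2)C+6\sqrt{Ce},
\]
and $e\ge t^2$. Let $E_1$ be the subinterval of $I$ of length $t$ farthest from $E_2$. No point of $E_1$ is close to a point of $E_2$.

With probability $10t^3e$, three of the five points lie in $E_1$ and the other two form a close pair in $E_2$. Then $a=3$ and $b=0$. Since $K\le2QC\le2C^{3/2}$, \eqref{five} gives
\[
KC-K_4\ge t^5\ge\tfrac12(\delta/12)^5KC.
\]
Finally, $C-\lambda^2$ is the squared Hilbert--Schmidt distance from $H$ to the operators of rank at most one. Compression to $E_1\cup E_2$ cannot increase this distance. The compression has two diagonal blocks, with squared Hilbert--Schmidt norms $t^2$ and $e$. Hence $C-\lambda^2\ge t^2$, and $\Lambda^2\le\theta C$. \qed

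\section{Appendix: A Normal Approximation Lemma}

Let $B_i$, $i\in\mathbb Z$, be i.i.d., and let $(B_i')$ and $(B_i'')$ be independent copies. Put $Z_i=(B_i,B_{i+1})$, and let $Z$ be a generic copy of $Z_1$. For a function $R$ of $(B_i)$, let $R^{(i)}$ result from replacing $B_i,B_{i+1}$ by $B'_i,B'_{i+1}$. For a given integer $\nu$, write
\[
\nabla_iR=R-R^{(i)},\qquad \|R\|_*^2=\E R^2+\sum_{i=1}^\nu\E(\nabla_iR)^2 .
\]
If $R$ is a sum of terms that each involve at most $r$ of the $B_i$, its Hoeffding decomposition gives
\begin{equation}\label{order}
\|R\|_*^2\le(1+4r)\E R^2 .
\end{equation}
Applying a $1$-Lipschitz function that vanishes at zero does not increase $\|\cdot\|_*$.

\begin{lemma}\label{stein}
Let $W=\sum_{i=1}^\nu\ell_i(Z_i)+\sum_{1\le i<j\le\nu}q_{ij}(Z_i,Z_j)$, with all functions bounded. Suppose that $\E\ell_i(Z)=\E q_{ij}(z,Z)=\E q_{ij}(Z,z)=0$ for all $z$, that $q_{ij}=0$ for $j-i\le2$, and that $|q_{ij}|\le q$ for a bounded symmetric kernel $q$. Put $\tau(z)^2=\E q(z,Z)^2$ and
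\[
L=\sum_i\E\ell_i^4+\nu^3\|\tau\|_4^4+\nu^2\|q\|_4^4+\nu^2\|q\|_{\op}^2 ,
\]
where norms of $q$ refer to independent arguments. Assume $\sum_i\E\ell_i^2+\nu^2\|q\|_2^2\le A$. Then, for square-integrable functions $R,\eta$ of $(B_i)$ with $|\eta|\le1$,
\[
d_K\big((W+R)(1+\eta)\big)\lesssim|\E W^2-1|+\sqrt L+\|R\|_*+\|\eta\|_* ,
\]
with a constant depending only on $A$.
\end{lemma}

Step 1 below is the argument of Shao and Zhang (2019), in the form of Zhang (2022, Theorem 4.1 and Corollary 4.3). Bounding the resulting variances by the Efron--Stein inequality follows Chatterjee (2008).

\begin{proof}
We may assume $L\le1$ and $\|R\|_*\le1$. Truncating $R$ at $\pm1$ changes it with probability at most $\E R^2$, so we may also assume $|R|\le1$. Set $q_{ji}(z,z')=q_{ij}(z',z)$, with all undefined $\ell_i,q_{ij}$ equal to zero, and put
\[
\xi_i=\ell_i(Z_i)+\tfrac12\sum_jq_{ij}(Z_i,Z_j),\quad \alpha_i=\nabla_i\xi_i,\quad\beta_i=\nabla_iW,\quad\zeta_i=|\alpha_i|+|\beta_i| .
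\]

\emph{Step 1: Stein's equation.} We have $W=\sum\xi_i$, and $\xi_i$ integrates to zero over $(B_i,B_{i+1})$. By exchangeability, for any bounded function $V$ of $(B_i)$,
\begin{equation}\label{ibp}
\E WV=\tfrac12\sum_i\E\alpha_i\nabla_iV .
\end{equation}
Let $f$ be the bounded solution of $f'(x)-xf(x)=1\{x\le z\}-\Phi(z)$. Then $|f|$, $|f'|$ and $|xf(x)|$ are at most 1, and $xf(x)$ is increasing (Chen et al.\ (2011, Lemma 2.3)). So $\chi(x)=xf(x)+1\{x>z\}$ is increasing, $|\chi|\le2$, and
\[
|f(x)-f(y)-f'(x)(x-y)|\le(x-y)(\chi(x)-\chi(y)).
\]
Let $X=(W+R)(1+\eta)$. Exchangeability gives $\E|\alpha_i|\nabla_iX\,\nabla_i\chi(X)=2\E\chi(X)|\alpha_i|\nabla_iX$. Thus \eqref{ibp} with $V=f(X)$ yields
\begin{equation}\label{SZ}
d_K(X)\le\E|X-W|+\E\Big|1-\tfrac12\sum\alpha_i\nabla_iX\Big|+2\E\Big|\sum|\alpha_i|\nabla_iX\Big| .
\end{equation}

\emph{Step 2: a variance bound.} Both $\alpha_i$ and $\beta_i$ are linear combinations, with coefficients bounded by 1, of
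\begin{equation}\label{terms}
\ell_a(z)\quad\text{and}\quad\sum_lq_{al}(z,Z_l),\qquad |a-i|\le1,\quad z\in\{Z_a,Z_a^{(i)}\}.
\end{equation}
Condition on $z$ and apply Rosenthal's inequality to even and odd $l$ separately. This gives $\sum\E\zeta_i^2\lesssim1$ and $\sum\E\zeta_i^4\lesssim L$. We claim that
\begin{equation}\label{claim}
\Var\sum_i\varphi(\alpha_i,\beta_i)\lesssim L\quad\text{for }\varphi(x,y)=xy,\ \ |x|y,\ \ (|x|+|y|)^2 .
\end{equation}

Call two indices far if they differ by at least 10. Let $X_i=(B_a,B_a',B_a'')_{|a-i|\le2}$. Let $\mathcal V_i$ list the 27 pairs $(b_a,b_{a+1})$ with $|a-i|\le1$ and each $b_s\in\{B_s,B'_s,B''_s\}$. For far $i,j$ define symmetric kernels $e\le w$ of $(X_i,X_j)$ by
\begin{gather*}
e_{ij}=\sum_{z\in\mathcal V_i}\sum_{z'\in\mathcal V_j}q(z,z'),\\
w_{ij}^2=e_{ij}^2+\E\Big[\sum_{z\in\mathcal V_i,\,|l-j|\le3}q(z,Z_l)^2+\sum_{z\in\mathcal V_j,\,|l-i|\le3}q(z,Z_l)^2\,\Big|\,X_i,X_j\Big].
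\end{gather*}
Put $t(X_i)^2=\E(w_{ij}^2|X_i)$. Since conditional expectations are contractions,
\[
\|e\|_{\op}\lesssim\|q\|_{\op},\qquad\|w\|_4\lesssim\|q\|_4,\qquad\|t\|_4\lesssim\|\tau\|_4 .
\]
With $(a,z)$ ranging as in \eqref{terms}, also put
\[
r_i^2=\sum_{a,z}\Big[\ell_a(z)^2+\nu\tau(z)^2+\sum_{|l-i|\le3}\E\big(q_{al}(z,Z_l)^2\,|\,X_i\big)\Big].
\]
Then $r_i$ is a function of $X_i$, $\sum\E r_i^2\lesssim1$ and $\sum\E r_i^4\lesssim L$. For mutually far $i,j,k$,
\begin{equation}\label{cond}
\E(\zeta_i^2|X_i,X_k)\lesssim r_i^2+w_{ik}^2,\qquad
\E(\zeta_i^2|X_i,X_j,X_k)\lesssim r_i^2+w_{ij}^2+w_{ik}^2 .
\end{equation}
Indeed, the terms of \eqref{terms} with $l$ within 3 of a conditioning index are covered by the definitions of $r$ and $w$. The remaining terms are conditionally centered and $1$-dependent, so they contribute at most $3\nu\tau(z)^2$.

Apply the Efron--Stein inequality to the coordinates $(B_k,B_k')$, $1\le k\le\nu+1$. Indices $i$ not far from $k$ contribute $O(\sum\E\zeta_i^4)$ in total. If $i$ is far from $k$, then $\alpha_i$ and $\beta_i$ do not involve $B_k'$, and replacing $B_k$ by $B_k''$ changes each by at most $e_{ik}$. So the variance in \eqref{claim} is at most a constant times
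\[
L+\sum_k\E\Big(\sum_{i\text{ far from }k}e_{ik}(\zeta_i+e_{ik})\Big)^2 .
\]
Expand the square as a sum over $i,j$. By \eqref{cond}, the pairs $i,j$ that are not far contribute at most a constant times
\[
\sum_{i,k}\E w_{ik}^2(r_i^2+w_{ik}^2)\lesssim\nu\sum_i\E t(X_i)^2r_i^2+\nu^2\|w\|_4^4\lesssim L .
\]
For far $i,j$, the conditional Cauchy--Schwarz inequality bounds the summand by a constant times
\[
\E\,e_{ik}e_{jk}(r_i+w_{ij}+w_{ik})(r_j+w_{ij}+w_{jk}).
\]
This has three kinds of terms.
\begin{itemize}
\item The term with $r_ir_j$ is at most $\|e\|_{\op}^2\|r_i\|_2\|r_j\|_2$.
\item The terms with $r_iw_{jk}$ and $r_iw_{ij}$ are at most $\|e\|_{\op}\|r_i\|_2\|t\|_4^2$. For the first, integrate out $X_j$. For the second, use $\E(e_{ik}e_{jk}w_{ij}|X_i)\le\|e\|_{\op}t(X_i)^2$. The terms with $r_j$ alone are symmetric to these.
\item A term without $r$ splits into two factors, each using two different sides of the triangle $ijk$. By Cauchy--Schwarz it is at most $\|t\|_4^4$.
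\end{itemize}
The sum over $i,j,k$ is therefore $O(\nu^2\|e\|_{\op}^2\sum\E r_i^2+\nu^3\|t\|_4^4)=O(L)$. This proves \eqref{claim}.

\emph{Step 3: the perturbations.} Let $\zeta^2=\sum\zeta_i^2$. By \eqref{claim}, $\|\zeta\|_4\lesssim1$. Taking $V=W^3$ in \eqref{ibp} and using exchangeability gives $\E W^4\lesssim\E W^2\zeta^2$, so $\|W\|_4\lesssim1$. For $U=X-W=R(1+\eta)+W\eta$ we have
\[
|\nabla_iU|\le2|\nabla_iR|+(1+|W|)|\nabla_i\eta|+|\eta^{(i)}\beta_i| .
\]
Also $\E|\alpha_i\beta_i\eta^{(i)}|=\E|\alpha_i\beta_i\eta|$. Hence Cauchy--Schwarz gives
\[
\E|U|+\E\sum|\alpha_i\nabla_iU|\lesssim\|R\|_*+\|\eta\|_* .
\]
Finally, $\E\sum\alpha_i\beta_i=2\E W^2$ by \eqref{ibp}, and $\E|\alpha_i|\beta_i=0$ by exchangeability. Substituting these facts and \eqref{claim} into \eqref{SZ} completes the proof.
\end{proof}

\section{Appendix: Proof of Theorem \ref{BE}}

Implied constants depend only on $\delta$. We use \eqref{basic} freely, together with two further facts. First, by Lemma \ref{geo}, for fixed $a,b>0$,
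\[
m^a\Lambda^{2m}\lesssim C^m,\qquad m^aC^{b(m-2)}\le m^a\Lambda^{b(m-2)}\lesssim1 .
\]
Second, a product of factors $h$ along vertex-disjoint paths with $l$ edges in total has mean at most $\Lambda^l$, because $\langle1,H^j1\rangle\le\lambda^j$. We call this the \emph{path bound}.

Put $D=C^m+Tv(C,K)$. Since $v(C,C)=C^m(1-C)^2\sum_{j<m}j^2C^{j-1}\asymp C^m$, we have $\sigma\asymp\sqrt D/T$. Also $v(C,K)\le m^3K^m\le m^3\Lambda^mC^m$, so $D\le C^m(1+m^5T\Lambda^m)$. It follows that
\begin{equation}\label{low}
\Delta^2\ge\frac1{T^2C^m}+\frac{m^5}T\Big(\frac\Lambda C\Big)^m .
\end{equation}
We may assume $\Delta\le1/8$, and then $T\ge64m^5$.

\medskip\emph{Step 1: decomposition.} For $y,y'\in\mathbb R^m$, write $h_j=h(y_j,y_j')$, $G=\prod_jh_j$, $G_1(y)=\prod_jp(y_j)$ and $g=p-C$. Define
\begin{gather*}
\Psi=G-C^m-C^{m-1}\sum_j(h_j-C)=\sum_{|J|\ge2}C^{m-|J|}\prod_{j\in J}(h_j-C),\\
\psi_1(y)=\E\Psi(y,Y_1)=\sum_{|J|\ge2}C^{m-|J|}\prod_{j\in J}g(y_j),\qquad \psi_2=\Psi-\psi_1(y)-\psi_1(y').
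\end{gather*}
Let $\hC_j$ be $\hC$ computed from $u_j,\dots,u_{j+n-1}$. Put $\hat x=\hC/C-1$, $\hat y=\hK/K-1$ and $f_l(x)=x^l-1-l(x-1)$. Then
\begin{equation}\label{dec}
\cK^0=\frac2n\sum_{t\le n}\psi_1(Y_t)+\frac1N\sum_{s<t\le n}\psi_2(Y_s,Y_t)+C^{m-1}\sum_{j=1}^m(\hC_j-\hC)-C^mf_m(1+\hat x).
\end{equation}
Take $B_i=(u_{(i-1)m+1},\dots,u_{im})$ and $\nu=\lceil n/m\rceil\asymp T/m$. If $t$ lies in block $i$, then $Y_t$ is a function of $Z_i$. Call a pair $s<t\le n$ \emph{separated} if its block numbers differ by at least 3; then $t-s>2m$. Let $\sigma W$ be the sum of the first two terms of \eqref{dec}, with only the separated pairs kept in the second. Grouping by blocks puts $W$ in the form of Lemma \ref{stein}.

\medskip\emph{Step 2: the variance.} Let $\{Y_t'\}$ come from an independent copy of $\{u_t\}$. For $|d|<m$, orthogonality of the products over $J$ gives
\begin{gather*}
\gamma_d:=\E\psi_1(Y_0)\psi_1(Y_d)=C^{2m}f_{m-|d|}(K/C^2)\in[0,\Lambda^{2m}],\\
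\E\Psi(Y_0,Y_0')\Psi(Y_d,Y_d')=C^{2m}f_{m-|d|}(1/C)\ge0 .
\end{gather*}
We have $f_l(x)=(x-1)^2\sum_{i=0}^{l-2}(l-1-i)x^i$ and $\sum_{|d|<j}(j-|d|)=j^2$. So these two quantities sum over $d$ to $v(C,K)$ and $v(C,C)$, respectively.

If $d\ne d'$, the edges in $\Psi(Y_0,Y_0')\Psi(Y_d,Y'_{d'})$ form two matchings with different shifts, and their union consists of disjoint paths. Expanding and using the path bound shows that the mean is $O(m^2\Lambda^{2m})$. For all $d,d'$, replacing $\Psi$ by $\psi_2$ lowers this mean by $\gamma_d+\gamma_{d'}$.

No history overlaps both members of a separated pair. Hence the linear and quadratic parts of $W$ are uncorrelated. For the same reason, separated pairs $(s,t)$ and $(s+d,t+d')$ are uncorrelated unless $|d|,|d'|<m$. In that case their covariance is the one just computed, and each such $(d,d')$ occurs $N(1+O(m/T))$ times. Therefore
\[
\E W^2=1+O(m/T+m^4\Lambda^{2m}/D)=1+O(\Delta^2).
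\]

\emph{Step 3: the bound $L\lesssim\Delta^2$.} Since $\gamma_d\ge0$, we have $\sum\E\ell_i^2\le1$. Grouping the sets $J$ by their two smallest elements gives
\[
\psi_1(y)=\sum_{i<j}C^{j-2}g(y_i)g(y_j)\prod_{l>j}p(y_l).
\]
The summands are orthogonal. As $|g|\le2\Lambda$ and $K_4\le\Lambda^2K$, the fourth moment of each is at most $16\Lambda^{2m}$ times its second moment. So $\E\psi_1^4\lesssim m^6\Lambda^{2m}v(C,K)$, and
\[
\sum\E\ell_i^4\lesssim\nu m^4\E\psi_1^4/D^2\lesssim m^9\Lambda^{2m}/D\le\Delta^2 .
\]

Next, $\psi_2=G-G_1(y)-G_1(y')+C^m-C^{m-1}\sum_j(h_j-p(y_j)-p(y'_j)+C)$. Thus $|\psi_2|\le\bar G=G+G'+G''$, where
\[
G'=C^{m-1}\sum_jh_j,\qquad G''=G_1(y)+G_1(y')+5m\Lambda^m .
\]
We take $q=(N\sigma)^{-1}\sum_{s,t=1}^m\bar G(Y_s,Y'_t)$, and note that $N\sigma\asymp T\sqrt D$. The operator with kernel $G$ is $H^{\otimes m}$. Also $\|G'\|_{\op}\le m\Lambda^m$, and $\|G''\|_4\lesssim m\Lambda^m$ because $K_4\le\Lambda^4$. Hence
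\[
\nu\|q\|_{\op}\lesssim m^2\Lambda^m/\sqrt D\le\Delta .
\]
The $L^4$ norm of $y\mapsto\|\bar G(y,\cdot)\|_2$ is at most a constant times
\[
K^{m/4}+mC^{m-1}K^{1/4}+m\Lambda^m\lesssim(\Lambda C)^{m/4}.
\]
Therefore $\nu^3\|\tau\|_4^4\lesssim m^5\Lambda^mC^m/(TD^2)\le m^5\Lambda^m/(TD)\le\Delta^2$.

Now expand the fourth moment of the integer $\Gamma=\sum_{s,t=1}^mG(Y_s,Y_t')$. Suppose that the four index pairs have the same $t-s$ and that their values of $s$ have range $j$. Their product then has mean $C^{m+j}$, and there are at most $m^2(j+1)^4$ such choices. Any other product has mean at most $\Lambda^{2m}$, by the path bound applied to two factors with different $t-s$. So
\[
\E\Gamma^2\le\E\Gamma^4\lesssim m^2C^m+m^8\Lambda^{2m}\lesssim m^2C^m .
\]
For $r=2,4$, the sums of $G'$ and $G''$ have $L^r$ norms $O(m^3C^{m-1+1/r})$ and $O(m^3\Lambda^m)$. The $r$th powers of both are $O(C^m)$. It follows that $\nu^2\|q\|_2^2\lesssim1$ and $\nu^2\|q\|_4^4\lesssim1/(T^2D)\le\Delta^2$.

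\medskip\emph{Step 4: the estimators.} By the Hoeffding decomposition,
\begin{equation}\label{varC}
\Var\,\hC=\frac{4(K-C^2)}T+\frac{2c_2}{T(T-1)},\qquad c_2=C+C^2-2K\in[0,C].
\end{equation}
The linear part of $\hC-C$ has $L^4$ norm $O(\Lambda/\sqrt T)$. The degenerate part has a bounded kernel, so its $L^4$ norm is $O(1/T)$.

For $\hK$, a proportion $O(T^{-j})$ of the pairs of triples share $j\ge1$ indices. The product of the two summands then has mean at most $K(2\Lambda)^{3-j}$, since each new vertex can be attached by an edge to an earlier one. Thus
\begin{equation}\label{est}
C^2\|\hat x\|_4^2\lesssim\frac{\Lambda^2+T^{-1}}T,\qquad
TK(\|\hat x\|_2^2+\|\hat y\|_2^2)\lesssim(\Lambda+T^{-1})^2 .
\end{equation}
By \eqref{low} and $K\ge C^2$, this gives $m\|\hat x\|_4+m\|\hat y\|_2\lesssim\Delta$. So the event $\Omega=\{|\hat x|,|\hat y|\le1/m\}$ has probability $1-O(\Delta^2)$.

Let $\Pi$ be $\hC^m$ or one of the $\widehat W_d$. Then $\Pi^2$ is an average of products along paths with $2m$ edges and at most $4m$ vertices in total. The paths receive independent uniform injective labels from $\{1,\dots,T\}$. Reveal the labels one at a time. Each repeats an earlier label with conditional probability at most $8m/T$, so the chance of at least $j$ repeats is at most $(32m^2/T)^j$. Deleting $j$ repeated vertices removes at most $2j$ edges. By the path bound,
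\begin{equation}\label{Pi}
\E\Pi^2\le\sum_{j=0}^m(32m^2/T)^j\Lambda^{2m-2j}\le(m+1)\{\Lambda^{2m}+(32m^2/T)^m\}.
\end{equation}
This estimate does not use the assumption $\Delta\le1/8$.

\medskip\emph{Step 5: the remainders.} We show that $\cK/\sigma=W+R+R'$, with $\|R\|_*\lesssim\Delta$ and $P(|R'|>\Delta)\lesssim\Delta$. There are four contributions. In (i)--(iii) we use \eqref{order} with $r\le4$.

(i) There are at most $3mT$ non-separated pairs, and the term of each is independent of all but $O(m^2)$ of the others. We have $|\psi_2|\lesssim1$, and the path bound gives $\E|\psi_2(Y_s,Y_t)|\lesssim m\Lambda^m$ for $s\ne t$. So the sum of these terms has $L^2$ norm at most a constant times
\[
m^2T\Lambda^m+(m^4T\Lambda^m)^{1/2}\lesssim1+m^4T\Lambda^m\lesssim N\sigma\Delta .
\]

(ii) The statistic $\hC$ is the conditional mean of $\hC_j$ given the order statistics. By \eqref{varC},
\[
\E(\hC_j-\hC)^2=\Var\,\hC_j-\Var\,\hC\lesssim m(K-C^2)/T^2+mC/T^3 .
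\]
So the third term of \eqref{dec}, divided by $\sigma$, has norm $O(m^{3/2}C^{m-1}(\Lambda+T^{-1})/\sqrt D)=O(\Delta)$.

(iii) On $\Omega$, $f_m(1+\hat x)=\binom m2\hat x^2+O(m^3|\hat x|^3)$. By \eqref{est}, $m^2C^m\|\hat x\|_4^2/\sigma\lesssim\Delta$, so the quadratic term goes into $R$. The rest is $R'$. It satisfies $\E|R'|1_\Omega\lesssim m\|\hat x\|_4\Delta\lesssim\Delta^2$, and Markov's inequality applies.

(iv) By \eqref{Pi}, \eqref{order} with $r=2m$, and $T\ge64m^5$,
\[
\|\widehat b/\sigma\|_*\lesssim m^2\{\Lambda^m+(32m^2/T)^{m/2}\}/\sqrt D\lesssim\Delta .
\]

Lemma \ref{stein} with $\eta=0$ now gives $d_K(\cK/\sigma)\lesssim\Delta$.

\medskip\emph{Step 6: studentization.} By \eqref{var}, $\hs$ is the Euclidean norm of the vector with entries
\begin{equation}\label{vec}
2n^{-1/2}j(\hK-\hC^2)\hC^{j-1}\hK^{(m-1-j)/2},\qquad N^{-1/2}j(1-\hC)\hC^{(m+j-1)/2},
\end{equation}
for $1\le j<m$. Each entry is a difference of two monomials in $1+\hat x$ and $1+\hat y$, of degree at most $2m$. The coefficients are $O(jK^{m/2}/\sqrt T)$ in the first group and $O(jC^{(m+j-1)/2}/T)$ in the second. So on the square $[-1/m,1/m]^2$, after division by $\sigma$, the first group has Lipschitz constant $O(m^{5/2}(TK^m/D)^{1/2})$. The second has Lipschitz constant $O(m)$.

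Let $\rho$ be $\hs/\sigma-1$, evaluated with $\hat x$ and $\hat y$ truncated at $\pm1/m$. By \eqref{order} and \eqref{est},
\begin{equation}\label{rho}
\|\rho\|_*\lesssim m^{5/2}\Lambda^{m-1}(\Lambda+T^{-1})/\sqrt D+m\|\hat x\|_2\lesssim\Delta .
\end{equation}
Let $\bar\rho$ be $\rho$ truncated at $\pm1/2$, and put $\eta=(1+\bar\rho)^{-1}-1$. Then $|\eta|\le1$ and $\|\eta\|_*\lesssim\Delta$. With probability $1-O(\Delta)$,
\[
|S_{m,T}-(W+R)(1+\eta)|\le2\Delta .
\]
Lemma \ref{stein} completes the proof. \qed

\section{Appendix: Proofs for Section 4}

\begin{proof}[Proof of Theorem \ref{deg}]
In the coordinates of Appendix A, $h(x,y)=1\{y<r(x)\}$ for almost all $x<y$, where $r$ is nondecreasing and $x\le r(x)\le1$. For any kernel of this form,
\[
p(x)=r(x)-|\{y<x:r(y)\le x\}|\quad\text{a.e.}
\]
Suppose $K=C^2>0$, that is, $p=C$ a.e. Then $r\ge C$. So the set above is empty for $x<C$, and $r=C$ on $(0,C)$. Thus $(0,C)$ is a block of mutually close points with no outside neighbours, up to null sets. Repeating the argument on $(C,1)$ shows that $k=1/C$ is an integer and that $h$ consists of $k$ equal blocks. The converse is clear.

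For this kernel, $\psi_1=0$ and $h=C\sum_{a=0}^{k-1}\phi_a\otimes\phi_a$, where the $\phi_a$ are orthonormal and $\phi_0=1$. Hence
\[
\psi_2=\Psi=C^m\sum_w\phi_w\otimes\phi_w,\qquad\phi_w(y)=\prod_j\phi_{w_j}(y_j),
\]
where $w$ ranges over the words in $\{0,\dots,k-1\}^m$ with at least two nonzero letters.

Call the word left after deleting the leading and trailing zeros of $w$ its core. There are $d_j$ cores of length $m-j+1$, and each comes from $j$ words. The variables $\phi_w(Y_s)$ and $\phi_{w'}(Y_t)$ are equal if they place the same core at the same position, and orthogonal otherwise. By the central limit theorem for finitely dependent sequences, the sums $n^{-1/2}\sum_t\phi_w(Y_t)$ converge jointly to standard normal variables. These are equal for equal cores and independent for different cores. Also $n^{-1}\sum_t\phi_w(Y_t)^2\to1$ in probability. So $(T/N)\sum_{s<t}\psi_2(Y_s,Y_t)$ has the limit \eqref{chi}.

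The last two terms of \eqref{dec} are $o_P(1/T)$, by Step 5(ii) and \eqref{varC}. So is $\widehat b$, because $\widehat W_d\to C^m$ in probability. This proves \eqref{chi}. For later use, the non-separated pairs may be dropped: their contribution to $T\cK$ has mean zero and variance $O(1/T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{iff}]
Theorem \ref{BE} gives (c)$\Rightarrow$(a). For the other implications we may pass to subsequences, and so assume that $m$ is constant or tends to infinity.

\emph{(b)$\Rightarrow$(c).} We have $T^2D\ge T^2C^m\to\infty$, so it suffices to show that $m^{10}\Lambda^{2m}/D\to0$. If $m\to\infty$, this ratio is at most $m^{10}\theta^m\to0$. Let $m$ be constant, and note that $v(C,K)\ge(K-C^2)^2K^{m-2}$. Along a further subsequence, one of the following holds.
\begin{itemize}
\item $C$ is bounded below. Then (b) gives $T(K-C^2)^2\to\infty$, so $D\to\infty$.
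\item $Q^2/C\to0$. Then $\Lambda^{2m}/D\le(4Q^2/C)^m\to0$.
\item $C\to0$ and $Q^2/C$ is bounded below. Then $K\ge Q^3\gtrsim C^{3/2}$, so $v(C,K)\gtrsim C^{3m/2}$ and $\Lambda^{2m}/D\lesssim(TC^{m/2})^{-1}\to0$.
\end{itemize}

\emph{(a)$\Rightarrow$(b).} If (b) fails, one of the following three cases occurs along a subsequence. Constants may now depend on the subsequence, and ``w.h.p.'' means with probability tending to one.

\emph{Case 1: $T^2C^m\to0$.} The integer $NC_{m,T}$ has mean at most $T^2C^m+mT\Lambda^m$, which tends to zero by Lemma \ref{geo}. Both centerings, $\hC^m$ and $\hC^m+\widehat b$, are nonnegative. So $S_{m,T}\le0$ w.h.p., which contradicts (a).

\emph{Case 2: $T^2C^m$ has a finite positive limit.} Then $m\lesssim\log T$ and $C\gtrsim1/T$. By \eqref{varC} and $K\le C^{3/2}$, we have $m\|\hat x\|_2\to0$. Thus w.h.p.\ $\hC^m\asymp T^{-2}$ and $\hs\ge N^{-1/2}(1-\hC)\hC^{m/2}\gtrsim T^{-2}$.

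We also have $\sum_d\widehat W_d\lesssim1/T$ w.h.p. If $m\to\infty$, this follows from \eqref{Pi} and $T\Lambda^m\lesssim\theta^{m/2}$. If $m$ is constant, let $M$ be the matrix $(h(u_s,u_t))$ with zero diagonal. Then
\[
\widehat\omega_l\lesssim T^{-l-1}\mathbf 1'M^l\mathbf 1\le(\|M\|_{\mathrm{HS}}/T)^l\le\hC^{l/2},
\]
so $\widehat W_d\lesssim\hC^{m/2}$. Hence both centerings are at most a constant times $T^{-2}$ w.h.p. So $S_{m,T}$ is bounded below by a fixed constant w.h.p., which contradicts (a).

\emph{Case 3: $C^{-m}+T(K-C^2)^2$ is bounded.} Then $m$ is constant and $C$ is bounded below. Apply Helly's theorem to the functions $r$ of the preceding proof. Along a subsequence, the kernels converge in $L^2((0,1)^2)$ to a kernel of the same form with $K=C^2$ and $0<C\le\theta$. This limit consists of $k\ge2$ equal blocks. By \eqref{dec},
\[
T\cK=L_T+V_T+E_T,\qquad L_T=\frac{2T}n\sum_t\psi_1(Y_t),\qquad V_T=\frac TN\sum_{\text{separated}}\psi_2(Y_s,Y_t).
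\]
The contributions to $E_T$ from the non-separated pairs, from $\hC_j-\hC$ and from $\widehat b$ are deterministically bounded. The contribution of $f_m$ is $o_P(1)$ by \eqref{varC}.

Replacing $\psi_2$ by its limit changes $V_T$ by $o(1)$ in $L^2$, since each separated pair is correlated with only $O(1)$ others. So $V_T$ converges in law to the variable $V$ on the right of \eqref{chi}.

The summands of $L_T$ are centered, uniformly bounded and $(m-1)$-dependent. Their variances add up to $O(T(K-C^2)^2)=O(1)$. Splitting them into $m$ sums of independent terms and using H\"older's inequality gives $\sup_T\E e^{t|L_T|}<\infty$ for every $t$.

The first Hoeffding projections of $\hC$ and $\hK$ tend to zero in $L^2$, since they vanish for the limit kernel. So $\hC-C$ and $\hK-K$ are $o_P(T^{-1/2})$. Consequently, w.h.p.,
\[
0<T^2\hs^2\lesssim1+T(\hK-\hC^2)^2\lesssim1 .
\]
Thus $V_T\le A|S_{m,T}|+|L_T|+A$ w.h.p.\ for a constant $A$. If (a) held, passing to a joint subsequential limit and using Fatou's lemma would give $\E e^{tV}<\infty$ for all $t>0$. This is false for a positive combination of centered chi-square variables.
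\end{proof}

\begin{proof}[Proof of Corollary \ref{size}]
Under (b) we have $\Delta\to0$. So $\cK^0/\sigma\toD N(0,1)$, and $n/T\to1$ by \eqref{low}. The estimate \eqref{rho}, applied to the first group of entries in \eqref{vec} alone, gives
\[
\frac{2v(\hC,\hK)^{1/2}}{\sqrt T\sigma}=\frac{2v(C,K)^{1/2}}{\sqrt T\sigma}+o_P(1)=\frac1{\sqrt{1+\kappa_T}}+o_P(1).
\]
Formula \eqref{sizeformula} follows from the uniform continuity of $\Phi$.
\end{proof}

\section*{References}\small
\begin{enumerate}
\item Brock W A, Dechert W D, Scheinkman J A, LeBaron B. \emph{A test for independence based on the correlation dimension}, Econometric Reviews, 1996, 15: 197--235.
\item Burden C J, Kantorovitz M R, Wilson S R. \emph{Approximate word matches between two random sequences}, Ann.\ Appl.\ Probab., 2008, 18: 1--21.
\item Chatterjee S. \emph{A new method of normal approximation}, Ann.\ Probab., 2008, 36: 1584--1610.
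\item Chen L H Y, Goldstein L, Shao Q M. \emph{Normal Approximation by Stein's Method}, Springer, 2011.
\item D\"obler C, Peccati G. \emph{Quantitative CLTs for symmetric U-statistics using contractions}, Electron.\ J.\ Probab., 2019, 24; arXiv:1802.00394.
\item Genest C, Ghoudi K, R\'emillard B. \emph{Rank-based extensions of the Brock, Dechert, and Scheinkman test}, J.\ Amer.\ Statist.\ Assoc., 2007, 102: 1363--1376.
\item Good I J. \emph{The serial test for sampling numbers and other tests for randomness}, Proc.\ Cambridge Philos.\ Soc., 1953, 49: 276--284.
\item Jammalamadaka S R, Janson S. \emph{Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances}, Ann.\ Probab., 1986, 14: 1347--1358.
\item Janson S. \emph{Asymptotic normality for $m$-dependent and constrained U-statistics, with applications to pattern matching in random strings and permutations}, Adv.\ Appl.\ Probab., 2023, 55; arXiv:2106.09401.
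\item Jirak M, Wu W B. \emph{Uniform and nonuniform Berry--Esseen bounds for Studentized sums and U-statistics under weak dependence}, 2026, arXiv:2612.09246.
\item Kanzler L. \emph{Very fast and correctly sized estimation of the BDS statistic}, 1999, SSRN 151669.
\item Lippert R A, Huang H, Waterman M S. \emph{Distributional regimes for the number of $k$-word matches between two random sequences}, Proc.\ Natl.\ Acad.\ Sci.\ USA, 2002, 99: 13980--13989.
\item Luo W, Bai Z, Hu J, Wang C. \emph{Revised BDS test}, 2024, arXiv:2403.05411.
\item Luo W, Bai Z, Zheng S, Hui Y. \emph{A modified BDS test}, Statist.\ Probab.\ Lett., 2020, 164: 108794.
\item Shao Q M, Zhang Z S. \emph{Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs}, Ann.\ Probab., 2019, 47: 61--108.
\item Theiler J. \emph{Statistical precision of dimension estimators}, Phys.\ Rev.\ A, 1990, 41: 3038--3051.
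\item Wolff R C L. \emph{Independence in time series: another look at the BDS test}, Philos.\ Trans.\ Roy.\ Soc.\ London A, 1994, 348: 383--395.
\item Zhang Z S. \emph{Berry--Esseen bounds for generalized U-statistics}, Electron.\ J.\ Probab., 2022, 27; arXiv:2104.03479.
\end{enumerate}
\end{document}
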